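\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title[Reflection coefficients of generalized trigonometric polynomials]
{On the reflection coefficients\\ of generalized trigonometric polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Georgiou and Lindquist extended the Fej\'er--Riesz theorem to positive matrix-valued trigonometric polynomials with prescribed poles, and obtained the factor as the limit of a Riccati recursion. We study how large the $k$th step of this recursion can be. The step is measured by a reflection coefficient. For a non-negative generalized trigonometric polynomial with $n$ states, $m$ inputs and determinant not identically zero, and for $k\ge2$, we show that the arcsines of the singular values of this coefficient add up to at most $\frac\pi2\min\{m,\frac{n-m}{k-1}\}$, whatever the poles and zeros. We construct strictly positive examples which show that the constant $\pi/2$ is the best possible. As $n-m\to\infty$ the bound is asymptotically exact, uniformly in $k$ and $m$ if the poles are free, and for large $k$ if they are prescribed in any way. Two consequences are a lower bound on the degree of rational covariance extensions and a convergence rate for the recursion that does not require strict positivity.
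\end{abstract}

\maketitle

\section{Introduction}

Let $(A,B)\in\mathbb C^{n\times n}\times\mathbb C^{n\times m}$ be a reachable pair such that $\rank B=m$ and $A$ has spectral radius less than one. We call $G(z)=(I-zA)^{-1}B$ a \emph{kernel} with $n$ states and $m$ inputs. A \emph{generalized trigonometric polynomial} is a function
\begin{equation}\label{eq:p}
p(z)=G(z)^*\Lambda G(z),\qquad |z|=1,\quad \Lambda=\Lambda^*.
\end{equation}
Georgiou and Lindquist \cite{GL} proved that if $p$ is positive definite on the circle, then $p=(CG)^*\Omega\,(CG)$ with $CB=I$, $\Omega>0$ and $CG$ outer. The second of their two proofs produces $\Omega$ as the limit of a sequence
\[
\Omega_0\ge\Omega_1\ge\Omega_2\ge\cdots
\]
generated by a Riccati recursion, which we recall in Section~\ref{sec:notation}. The recursion is defined whenever $p$ is \emph{admissible}, by which we mean that $p\ge0$ on the circle and $\det p\not\equiv0$.

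We ask how much the form \eqref{eq:p} alone says about the speed at which this recursion settles. Write the eigenvalues of $\Omega_{k-1}^{-1}\Omega_k$ as $\cos^2\vartheta_{k,1},\dots,\cos^2\vartheta_{k,m}$, with $0\le\vartheta_{k,i}<\pi/2$, and measure the $k$th step by
\[
\Theta_k(p):=\vartheta_{k,1}+\dots+\vartheta_{k,m}.
\]
The numbers $\sin\vartheta_{k,i}$ are the singular values of the $k$th normalized \emph{reflection coefficient} of $p$. For $m=1$, $\sin\Theta_k$ is the modulus of the partial autocorrelation at lag $k$. Throughout,
\[
\nu:=n-m .
\]

\begin{theorem}{\bf Degree bound:}\label{thm:bound}
Let $p$ in \eqref{eq:p} be admissible. For all integers $k\ge1$ and $j\ge0$ with $k+j\ge2$,
\begin{equation}\label{eq:general}
\Theta_k(p)\le\frac\pi2\cdot\frac{(j-1)m+\rank A^j}{k+j-1}.
\end{equation}
In particular, for $k\ge2$,
\begin{equation}\label{eq:main}
\Theta_k(p)\le\frac\pi2\min\Big\{m,\frac{\nu}{k-1}\Big\}.
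\end{equation}
\end{theorem}

\begin{theorem}{\bf The constant is the best possible:}\label{thm:sharp}
Let $m\ge1$ and $\nu\ge1$.
\begin{itemize}
\item[i)] For every $k\ge2$,
\[
\sup\Theta_k(p)\ \ge\ (1-12\nu^{-1/3})\,\frac\pi2\min\Big\{m,\frac{\nu}{k-1}\Big\},
\]
where the supremum is over all kernels with $m+\nu$ states and $m$ inputs and all positive definite $p$ of the form \eqref{eq:p}.
\item[ii)] For every fixed kernel with $m+\nu$ states and $m$ inputs,
\[
\liminf_{k\to\infty}\ k\,\sup\Theta_k(p)\ \ge\ (1-4\nu^{-1/3})\,\frac{\pi\nu}2,
\]
where the supremum is over all positive definite $p$ of the form \eqref{eq:p}.
\end{itemize}
\end{theorem}

An ordinary trigonometric polynomial of degree $\nu$ corresponds to $m=1$ and $A^{\nu+1}=0$. In that case \eqref{eq:general} says that the partial autocorrelations $\alpha_k$ of every moving average process of order $\nu$ satisfy
\begin{equation}\label{eq:classical}
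|\alpha_k|\le\sin\frac{\pi\nu}{2(k+\nu)},\qquad k\ge1 .
\end{equation}
This is a counterpart at all lags of Fej\'er's inequality $|\alpha_1|\le\cos\frac{\pi}{\nu+2}$ \cite{Fejer}. At $k=1$ Fej\'er's inequality is the stronger of the two. Our sharpness statements concern large $\nu$, and we do not determine the exact supremum for each $\nu$.

For a fixed $p$ the behavior of the recursion is well understood. Convergence is geometric if $p>0$, at a rate that depends on the zeros of $\det p$, and it persists when zeros reach the circle \cite{CGS,LP}. For the asymptotics of partial autocorrelations in the presence of such zeros, see \cite{CK} and its references. The closest estimates we know that are uniform in the zeros are the Tur\'an-type inequalities of K\'os \cite{Kos}, Denisov \cite{Denisov} and Erd\'elyi \cite{Erdelyi}. In the scalar case they correspond to a bound of order $\nu^2/k$ on the total remaining error $\log(\Omega_k/\Omega)$. For a single step this gives only $\Theta_k=O(\nu/\sqrt k)$.

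\begin{remark}\label{rem:guess}
The obvious candidate for the worst case is a single zero of maximal order, $p=|1-z|^{2\nu}$. For this polynomial $|\alpha_k|=\nu/(k+\nu)$ \cite[Section 8.2]{Ismail}, which would suggest the constant $1$ in place of $\pi/2$ when $k\gg\nu$. Theorem~\ref{thm:sharp} shows that this is wrong. Our examples are built from $\nu$ equally spaced frequencies, placed slightly closer together than the Fourier resolution of the observation window.
\end{remark}

\section{Motivation and notation}\label{sec:notation}

Let $X=\sum_{l\ge0}A^{*l}\Lambda A^l$ and $\bar B=XB$. Expanding \eqref{eq:p} gives $p=\sum_{l\in\mathbb Z}p_lz^l$ with $p_{-l}=p_l^*$ and
\begin{equation}\label{eq:coeff}
p_l=\bar B^*A^lB,\qquad l\ge0 .
\end{equation}
Every rational spectral density has such a representation for $l\ge1$. Its validity at $l=0$ is the special feature of \eqref{eq:p}. It accounts for the low degree of the factor in \cite{GL}, and it is the reason why $n-m$ rather than $n$ appears in \eqref{eq:main}.

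The Riccati recursion used in \cite[Section 5]{GL} starts from $P_0=0$ and reads
\begin{align*}
\Omega_k&=p_0-B^*A^*P_kAB,\\
P_{k+1}&=A^*P_kA+(\bar B-A^*P_kAB)\,\Omega_k^{-1}(\bar B-A^*P_kAB)^* .
\end{align*}
We work with its standard variational meaning \cite{LP}. For admissible $p$, a norm on $\mathbb C^m$-valued polynomials $q=\sum u_iz^i$ is given by
\[
\|q\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}q^*pq\,d\theta=\sum_{i,l}u_i^*p_{i-l}u_l .
\]
Multiplication by $z$ is an isometry for this norm. Using \eqref{eq:coeff} and maximizing over $u_1$ last, one checks by induction that
\[
x^*P_kx=\max_{u_1,\dots,u_k}\Big\{-2\re\sum_{i=1}^ku_i^*\bar B^*A^{i-1}x-\sum_{i,l=1}^ku_i^*p_{i-l}u_l\Big\}.
\]
The choice $x=ABu_0$ yields
\begin{equation}\label{eq:var}
u_0^*\Omega_ku_0=\min_{u_1,\dots,u_k}\|u_0+u_1z+\dots+u_kz^k\|^2 .
\end{equation}
Thus $\Omega_k$ is the error covariance of linear prediction from $k$ samples. We use \eqref{eq:var} to define $\Omega_k$ and $\Theta_k$ for any integrable density that is positive definite almost everywhere. Note that $\Theta_k$ is a continuous function of $p_0,\dots,p_k$, is unchanged by scaling $p$, and is additive over direct sums.

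Put
\[
\psi(x):=-2\log\cos x=x^2+\tfrac16x^4+\cdots,\qquad 0\le x<\pi/2 .
\]
The Taylor coefficients of $\psi$ are non-negative. Hence $\psi(x)/x^2$ is increasing and at least $1$, $\psi$ is superadditive, and $\psi(cx)\le c\,\psi(x)$ for $0\le c\le1$.

Let $D_k=\det[p_{i-l}]_{i,l=0}^{k-1}$. By \eqref{eq:var}, $\det\Omega_k=D_{k+1}/D_k$, and so
\begin{equation}\label{eq:second}
\sum_{i=1}^m\psi(\vartheta_{k,i})=\log\frac{\det\Omega_{k-1}}{\det\Omega_k}=\log\frac{D_k^2}{D_{k-1}D_{k+1}} .
\end{equation}

\section{Geometry of shifted subspaces and the degree bound}

The idea is to follow the space of polynomials of degree less than $k$ as it is shifted repeatedly. After $k-1$ shifts it is orthogonal to its initial position in all but $n$ directions. Every shift moves it by the same distance, so that distance cannot be small.

\subsection{Angles between subspaces}

Let $\cE,\mathcal F$ be $N$-dimensional subspaces of a complex inner product space. Their principal angles are the $N$ numbers in $[0,\pi/2]$ whose cosines are the singular values of the orthogonal projection from $\cE$ to $\mathcal F$. Let $d(\cE,\mathcal F)$ be their sum.

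Qiu, Zhang and Li \cite{QZL} proved that every symmetric gauge function of the principal angles is a metric on the $N$-dimensional subspaces of a finite-dimensional space. In particular, $d$ satisfies the triangle inequality.

\begin{lemma}\label{lem:speed}
Let $U$ be a linear isometry, $\dim\cE=N$ and $t\ge1$. If the matrix of inner products between a basis of $\cE$ and a basis of $U^t\cE$ has rank at most $r$, then
\[
t\,d(\cE,U\cE)\ \ge\ d(\cE,U^t\cE)\ \ge\ \frac\pi2(N-r).
\]
\end{lemma}

\begin{proof}
Consecutive members of the chain $\cE,U\cE,\dots,U^t\cE$ are at distance $d(\cE,U\cE)$ from each other, which gives the first inequality. For the second, at most $r$ of the cosines are non-zero, so at least $N-r$ angles equal $\pi/2$.
\end{proof}

For $N=1$ this is the familiar geometric argument for the Mandelstam--Tamm speed limit \cite{MT}.

\subsection{Proof of Theorem \ref{thm:bound}}

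Let $\cE$ be the space of $\mathbb C^m$-valued polynomials of degree at most $k-1$, with the norm of Section~\ref{sec:notation}. It has dimension $km$. The subspace $\mathcal I=\cE\cap z\cE$ has dimension $(k-1)m$ and accounts for that many zero angles between $\cE$ and $z\cE$.

The orthogonal complement of $\mathcal I$ in $\cE$ consists of the polynomials $q_u=u-\Pi_{\mathcal I}u$, where $u\in\mathbb C^m$ and $\Pi_{\mathcal I}$ is the orthogonal projection onto $\mathcal I$. By \eqref{eq:var},
\[
\|q_u\|^2=u^*\Omega_{k-1}u,\qquad
\operatorname{dist}(q_u,z\cE)^2=\operatorname{dist}(u,z\cE)^2=u^*\Omega_ku .
\]
So the squared sines of the remaining $m$ angles are the eigenvalues of $\Omega_{k-1}^{-1}\Omega_k$. These angles are therefore $\pi/2-\vartheta_{k,i}$, and
\begin{equation}\label{eq:step}
d(\cE,z\cE)=\frac{\pi m}2-\Theta_k .
\end{equation}

Now let $t=k+j-1\ge1$. For $0\le i,l\le k-1$, the inner products between $z^{t+i}\mathbb C^m$ and $z^l\mathbb C^m$ form the block $p_{t+i-l}$. Since $t+i-l\ge0$, \eqref{eq:coeff} gives
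\[
p_{t+i-l}=(\bar B^*A^i)\,A^j\,(A^{k-1-l}B).
\]
The matrix with these blocks has rank at most $\rank A^j$. By Lemma~\ref{lem:speed} and \eqref{eq:step},
\[
t\Big(\frac{\pi m}2-\Theta_k\Big)\ge\frac\pi2\big(km-\rank A^j\big),
\]
which is \eqref{eq:general}. The case $j=0$, together with $\Theta_k\le\pi m/2$, gives \eqref{eq:main}. \hfill$\Box$

\subsection{Two consequences}

\begin{corollary}\label{cor:degree}
Let $p$ be an integrable density, positive definite almost everywhere, and let $k\ge1$. Let $\sigma_1,\dots,\sigma_{km}$ be the canonical correlations between two adjacent blocks of $k$ samples, that is, the cosines of the angles between $\cE$ and $z^k\cE$. Then
\begin{equation}\label{eq:cancor}
k\,\Theta_k\le\sum_{i=1}^{km}\arcsin\sigma_i .
\end{equation}
If $\sum_{l\ge1}p_lz^l$ is rational of McMillan degree $\delta$, then $\delta\ge 2k\Theta_k/\pi$.
\end{corollary}

\begin{proof}
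The proof of \eqref{eq:step} did not use the form \eqref{eq:p}. Combine \eqref{eq:step} with
\[
k\,d(\cE,z\cE)\ge d(\cE,z^k\cE)=\frac{\pi km}2-\sum_i\arcsin\sigma_i .
\]
The number of non-zero $\sigma_i$ is the rank of the block Hankel matrix $[p_{i+l-1}]_{i,l=1}^k$, which is at most $\delta$.
\end{proof}

Since $\Theta_k$ depends only on $p_0,\dots,p_k$, this is an explicit lower bound on the degree of every rational density that matches these data. This minimal degree is studied in \cite{BL}. For instance, if $\Theta_k>\frac\pi2(m-\frac1k)$, then no such density has degree below $km$, the degree that the maximum entropy solution achieves.

Inequality \eqref{eq:cancor} may be compared with the classical identity $\sum_kk\,\psi(\Theta_k)=\sum_i\psi(\arcsin\sigma_i)$ for the whole past and future of a scalar process; see \cite{JB}. The terms on the right of that identity blow up as $\sigma_i\to1$, whereas those in \eqref{eq:cancor} stay bounded.

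\begin{corollary}\label{cor:rate}
Let $p$ in \eqref{eq:p} be admissible and let $\Omega=\lim\Omega_k$. For $k>\nu$,
\[
\log\frac{\det\Omega_k}{\det\Omega}\le\frac{\pi^2\nu^2}{4(k-\nu)} .
\]
\end{corollary}

\begin{proof}
For $0\le y<1$, the product formula for the cosine gives
\[
\psi(\pi y/2)=-2\sum_{i\ \mathrm{odd}}\log(1-y^2/i^2)\le\frac{\pi^2}4\,\frac{y^2}{1-y^2}.
\]
By \eqref{eq:second}, superadditivity and \eqref{eq:main},
\[
\log\frac{\det\Omega_k}{\det\Omega}\le\sum_{l\ge k}\psi\Big(\frac{\pi\nu}{2l}\Big)
\le\frac{\pi^2}4\sum_{l\ge k}\frac{\nu^2}{(l-\nu)(l-\nu+1)}=\frac{\pi^2\nu^2}{4(k-\nu)}.\qedhere
\]
\end{proof}

The constant $\pi^2/4$ matches Denisov's scalar estimate (see \cite[Section 1]{Erdelyi}), and here no factor $m$ is lost in the determinant. For the polynomial in Remark~\ref{rem:guess} the left side is at least $\nu^2/(k+\nu+1)$, so the order $\nu^2/k$ is correct. We do not claim that the constant in this corollary is optimal.

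\section{1st example: free poles}\label{sec:free}

We use the Gram determinants of $\nu$ equally spaced sinusoids. These are Toeplitz determinants of measures on an arc, of the kind studied by Widom \cite{Widom} and Slepian \cite{Slepian}. The following classical consequence of Chebyshev's construction is all that we need.

\begin{lemma}\label{lem:arc}
Let $\mu$ be a positive measure of mass at most $1$ on the circle that vanishes on an open arc of length $4x$, where $0<x<\pi/2$. The Gram determinant $\Delta$ of $1,z,\dots,z^{N-1}$ in $L^2(\mu)$ satisfies
\[
\log\Delta\le N\log4-\tfrac12N(N-1)\psi(x).
\]
\end{lemma}

\begin{proof}
After a rotation, $|\sin(\theta/2)|\le\cos x$ on the support of $\mu$. Let $T_j$ be the Chebyshev polynomial of degree $j\ge1$. The function
\[
2(\cos x)^je^{ij\theta/2}\,T_j\big(\sin(\theta/2)/\cos x\big)
\]
is a polynomial of degree $j$ in $z=e^{i\theta}$ with unimodular leading coefficient. It is bounded by $2(\cos x)^j$ on the support. Hence the squared distance from $z^j$ to the span of the lower powers is at most $4(\cos x)^{2j}$, and this also holds for $j=0$. The product of these squared distances over $j<N$ is $\Delta$.
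\end{proof}

For $L>\nu$ put $\zeta_j=e^{2\pi ij/L}$, $j=1,\dots,\nu$, and
\[
S_M=\Big[\sum_{t=0}^{M-1}(\zeta_j\bar\zeta_l)^t\Big]_{j,l=1}^{\nu},\qquad
\tau_M=\det S_M,\qquad
\gamma_M=\log\frac{\tau_M^2}{\tau_{M-1}\tau_{M+1}} .
\]
We have $\tau_M>0$ for $M\ge\nu$, so $\gamma_M$ is defined for $M>\nu$. From here on,
\[
\eps:=\nu^{-1/3}.
\]

\begin{prop}\label{prop:window}
Suppose that $\eps<1/12$ and $k>\nu$. Let $s=\lceil\eps k\rceil$ and $L=k+s$. There is an integer $M$ with $k<M\le L$ and
\[
\gamma_M\ge\psi\Big((1-12\eps)\frac{\pi\nu}{2(k-1)}\Big).
\]
\end{prop}

\begin{proof}
We have $S_L=LI$, and $S_{L+1}$ is obtained by adding the matrix of all ones. Thus $\tau_L=L^\nu$ and $\tau_{L+1}/\tau_L=1+\nu/L$. Summing second differences twice gives
\begin{equation}\label{eq:sum}
\log\frac{L^\nu}{\tau_k}=s\log\Big(1+\frac\nu L\Big)+\sum_{M=k+1}^{L}(M-k)\,\gamma_M .
\end{equation}

We bound the left side from below. The number $\tau_k/L^\nu$ is the Gram determinant of order $\nu$ for the measure with mass $1/L$ at each $L$th root of unity, except for $s$ consecutive ones. Lemma~\ref{lem:arc} applies with $(N,x)=(\nu,\frac{\pi s}{2L})$.

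Moreover, $S_k/L=I-EE^*$, where $E$ is a $\nu\times s$ block of consecutive rows and columns of the unitary Fourier matrix of order $L$. Since $\det(I-EE^*)=\det(I-E^*E)$, the roles of $\nu$ and $s$ can be exchanged. The bound of the lemma therefore also holds with $(N,x)=(s,\frac{\pi\nu}{2L})$.

Put $\psi_*=\psi(\frac{\pi\nu}{2L})$. If $s\le\nu$ we use the second bound. If $s>\nu$ we use the first, together with $\nu^2\psi(\frac{\pi s}{2L})\ge s^2\psi_*$. In both cases $N=\min\{s,\nu\}\ge\eps\nu\ge1/\eps$, and we obtain
\[
\log\frac{L^\nu}{\tau_k}\ge\tfrac12(1-\eps)s^2\psi_*-\nu\log4 .
\]

The first term on the right of \eqref{eq:sum} is at most $\nu$, and $1+\log4<2.4$. Since $s/L\ge\eps/2$,
\[
s^2\psi_*\ge(\pi\nu\eps/4)^2\ge0.6\,\nu/\eps,
\qquad\text{so that}\qquad 2.4\,\nu\le4\eps s^2\psi_* .
\]
Therefore
\[
\sum_{M=k+1}^L(M-k)\gamma_M\ge\tfrac12(1-9\eps)s^2\psi_* .
\]
The weights $M-k$ add up to $s(s+1)/2$, and $1/(s+1)\le\eps$. So for some $M$,
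\[
\gamma_M\ge(1-10\eps)\psi_*\ge\psi\Big((1-10\eps)\frac{\pi\nu}{2L}\Big).
\]
Finally, $(k-1)/L=1-(s+1)/L\ge1-\eps-2/k\ge1-2\eps$.
\end{proof}

The proposition produces a large step at some lag slightly beyond $k$. The freedom to choose the poles lets us move it to lag $k$ exactly.

Let $\mathcal R_\nu$ be the set of scalar densities $p=\re F$ that are positive on the circle, where $F$ is a quotient of polynomials of degree at most $\nu$ whose denominator has no zeros in the closed disc. If $c(z)=1+c_1z+\dots+c_nz^n$ has no zeros in the closed disc, then
\begin{equation}\label{eq:companion}
G(z)=[1,z,\dots,z^{n-1}]'/c(z)
\end{equation}
is a kernel, with $A$ a companion matrix and $B=[1,0,\dots,0]'$. Here $c_n=0$ is allowed. It follows that every $p\in\mathcal R_\nu$ has the form \eqref{eq:p} with $m=1$ and $n=\nu+1$.

The next lemma is the known fact that Schur's algorithm does not raise the degree.

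\begin{lemma}\label{lem:schur}
For every $p\in\mathcal R_\nu$ there is $\tilde p\in\mathcal R_\nu$ with $\Theta_k(\tilde p)=\Theta_{k+1}(p)$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Normalize so that $F(0)=1$, and write $F=(1+zf)/(1-zf)$. Then $|f|<1$ on the closed disc, and $f=a/b$ with $\deg a\le\nu-1$, $\deg b\le\nu$ and $b$ free of zeros there. The Schur iterate
\[
\tilde f=\frac{(a-f(0)b)/z}{b-\overline{f(0)}\,a}
\]
has the same properties. Hence $\tilde p=\re\frac{1+z\tilde f}{1-z\tilde f}$ belongs to $\mathcal R_\nu$. By Geronimus' theorem \cite[Chapter 3]{Simon}, $\sin\Theta_k(p)$ is the modulus at $0$ of the $(k-1)$th Schur iterate of $f$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}, part i)]
\emph{The case $m=1$, $k>\nu$.} We may assume $\eps<1/12$, since otherwise there is nothing to prove. Take $L$ and $M$ from Proposition~\ref{prop:window}, and consider $\nu$ narrow spectral lines in white noise:
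\[
p(z)=1+\lambda\sum_{j=1}^{\nu}\re\frac{1+\rho\zeta_jz}{1-\rho\zeta_jz}\ \in\mathcal R_\nu,
\qquad \lambda>0,\quad 0<\rho<1 .
\]
Here $p_0=1+\lambda\nu$ and $p_l=\lambda\sum_j(\rho\zeta_j)^l$ for $l\ge1$.

As $\rho\to1$, the Toeplitz determinant $D_N$ tends to $\det(I+\lambda S_N)$. For $N\ge\nu$, this is asymptotic to $\lambda^\nu\tau_N$ as $\lambda\to\infty$. By \eqref{eq:second}, $\psi(\Theta_M(p))$ therefore comes arbitrarily close to $\gamma_M$. Applying Lemma~\ref{lem:schur} $M-k$ times, we get
\begin{equation}\label{eq:scalar}
\sup_{p\in\mathcal R_\nu}\Theta_k(p)\ge\frac{\pi}{2(k-1)}\big(\nu-12\nu^{2/3}\big).
\end{equation}
This is trivially true for $\nu=0$ as well.

\emph{The general case.} We take direct sums of scalar examples. By \eqref{eq:companion}, the density $|1-\rho z^k|^{-2}$ has the form \eqref{eq:p} with any number $n\ge k$ of states. It has $\sin\Theta_k=\rho$, so $\Theta_k\to\pi/2$ as $\rho\to1$. If $\nu\ge m(k-1)$, then $m$ such channels give the supremum $\pi m/2$.

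Otherwise write $\nu=a(k-1)+r$ with $0\le a<m$ and $0\le r<k-1$. Use $a$ such channels with $k$ states each, one channel from $\mathcal R_r$ with $r+1$ states, and $m-a-1$ constant channels with one state each. The total number of states is $m+\nu$. By \eqref{eq:scalar}, the supremum of $\Theta_k$ is at least
\[
\frac{\pi a}2+\frac{\pi(r-12r^{2/3})}{2(k-1)}\ge\frac{\pi(\nu-12\nu^{2/3})}{2(k-1)} .\qedhere
\]
\end{proof}

\begin{remark}
The same determinants govern the ordinary trigonometric polynomial $p=\prod_j|z-\zeta_j|^2$. By \eqref{eq:var}, $\Omega_{N-\nu}$ is the least value of $\sum|Q_t|^2$ over polynomials $Q=\sum Q_tz^t$ of degree at most $N$ with $Q(0)=1$ and all $Q(\zeta_j)=0$. This least value is $\tau_{N+1}/\tau_N$, so $\psi(\Theta_{M-\nu})=\gamma_M$. Proposition~\ref{prop:window} thus shows that at lag $M-\nu$ the angle in \eqref{eq:classical} is attained up to the factor $1-12\eps$.
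\end{remark}

\section{2nd example: prescribed poles}

We now prove part ii) of Theorem~\ref{thm:sharp}. The kernel is fixed, and we place the zeros of $\det CG$ at $\nu$ equally spaced points near $z=1$. We may assume $\eps<1/4$. It suffices to find admissible examples, because $p+\eta G^*G$ is positive definite for $\eta>0$ and $\Theta_k$ is continuous.

\subsection{The limiting determinant}

Let
\[
S(x)=\Big[\int_0^xe^{2\pi i(j-l)t}\,dt\Big]_{j,l=1}^\nu,\qquad \ell(x)=\log\det S(x)\quad(x>0).
\]
Then $S(1)=I$, $\ell(1)=0$ and $\ell'(1)=\nu$. Lemma~\ref{lem:arc} gives
\[
\ell(1-\eps)\le\nu\log4-\frac{\pi^2\eps^2}8\nu(\nu-1).
\]
By Taylor's formula, $\ell(1-\eps)=-\eps\nu+\frac12\eps^2\ell''(x_*)$ for some $x_*\in(1-\eps,1)$. Hence
\[
-\ell''(x_*)\ge\frac{\pi^2}4\nu(\nu-1)-\frac{4.8\,\nu}{\eps^2}\ge(1-3\eps)\frac{\pi^2\nu^2}4,
\]
and therefore
\begin{equation}\label{eq:xstar}
x_*\sqrt{-\ell''(x_*)}\ge(1-4\eps)\frac{\pi\nu}2 .
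\end{equation}

\subsection{Toeplitz determinants in terms of the zeros}

After a change of basis, which does not affect the class \eqref{eq:p}, we have
\[
B=\begin{bmatrix}I\\0\end{bmatrix},\qquad
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad A_{22}\in\mathbb C^{\nu\times\nu}.
\]
The pair $(A_{22},A_{21})$ is reachable by the eigenvector test. For $K\in\mathbb C^{m\times\nu}$ put
\[
C=[\,I\ \ K\,],\qquad Z=A_{22}-A_{21}K,\qquad W_M=\sum_{t=0}^{M-1}Z^tA_{21}A_{21}^*Z^{*t},
\]
and let $p=(CG)^*(CG)$. This $p$ is admissible because $CG(0)=I$.

For $q=\sum_{t=0}^Mu_tz^t$ write $Gq=\sum_{t\ge0}x_tz^t$. Let $y_t=Cx_t$, and let $w_t$ consist of the last $\nu$ entries of $x_t$. Then $\|q\|^2=\sum_{t\ge0}|y_t|^2$ and, with $x_{-1}=0$ and $w_0=0$,
\[
y_t=u_t+CAx_{t-1},\qquad w_{t+1}=Zw_t+A_{21}y_t .
\]
In particular, the map $(u_0,\dots,u_M)\mapsto(y_0,\dots,y_M)$ has determinant one.

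The vector $\xi=(y_M,w_M)$ determines $x_M$. Therefore $\sum_{t>M}|y_t|^2=\xi^*Y\xi$, where $Y=Y(K)\ge0$ is continuous in $K$ and independent of $M$. The map $(y_0,\dots,y_M)\mapsto\xi$ times its adjoint is $\diag(I,W_M)$. For $M\ge\nu$ it follows that
\begin{equation}\label{eq:D}
D_{M+1}=\det\big(I+Y\diag(I,W_M)\big)=\det W_M\cdot\det\big(Y+\diag(I,W_M^{-1})\big).
\end{equation}

We also note that
\begin{equation}\label{eq:Y}
Y+\diag(I,0)>0\qquad\text{if all eigenvalues of $Z$ equal $1$.}
\end{equation}
Indeed, a null vector has the form $\xi=(0,w)$ and produces $y_t=0$ for all $t\ge M$. Then $w_{M+t}=Z^tw$. This tends to zero because $A$ is stable, which forces $w=0$.

\subsection{Placing the zeros}

Choose $u\in\mathbb C^m$ with $b:=A_{21}u\ne0$. By Heymann's lemma \cite{Heymann} there is $K_*$ such that $(A_{22}-A_{21}K_*,\,b)$ is reachable.

For real $L>\nu$, single-input pole placement gives a row vector $f_L$ such that, with $K_L=K_*+uf_L$, the matrix $Z_L=A_{22}-A_{21}K_L$ has the eigenvalues $\zeta_j=e^{2\pi ij/L}$, $j=1,\dots,\nu$. The vector $f_L$ depends continuously on the characteristic polynomial. Hence $K_L\to K_\infty$ as $L\to\infty$, and all eigenvalues of $Z_\infty$ equal $1$. The pair $(Z_L,b)$ is reachable for every $L$, including $L=\infty$.

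Define
\[
R_L=\big[\zeta_j^{\,t}\big]_{1\le j\le\nu,\ 0\le t<\nu}\;\big[b,\ Z_Lb,\ \dots,\ Z_L^{\nu-1}b\big]^{-1},
\qquad H_L=R_LA_{21}.
\]
For finite $L$ the matrix $R_L$ is invertible, and $R_LZ_L=\diag(\zeta_j)R_L$ by the Cayley--Hamilton theorem. As $L\to\infty$, $R_L$ converges to a matrix with identical rows. Hence all rows of $H_L$ converge to the same row $h$. We have $h\ne0$ because $H_Lu=[1,\dots,1]'$.

For complex $x$, let $\Sigma_L(x)$ be the matrix with entries
\[
\Sigma_L(x)_{jl}=(H_LH_L^*)_{jl}\,\frac{1-e^{2\pi i(j-l)x}}{L\,(1-e^{2\pi i(j-l)/L})},
\]
where the fraction is read as $x$ if $j=l$. Summing geometric series shows that, for $K=K_L$,
\[
R_LW_MR_L^*=L\,\Sigma_L(M/L).
\]
Thus \eqref{eq:D} becomes $D_{M+1}=c_L\Phi_L(M/L)$, where $c_L=L^\nu|\det R_L|^{-2}$ does not depend on $M$, and
\[
\Phi_L(x)=\det\Sigma_L(x)\cdot\det\Big(Y(K_L)+\diag\big(I,\,L^{-1}R_L^*\Sigma_L(x)^{-1}R_L\big)\Big).
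\]

As $L\to\infty$, $\Sigma_L(x)\to|h|^2S(x)$ locally uniformly in $\mathbb C$, and $S(x_*)$ is invertible. By \eqref{eq:Y}, the functions $\Phi_L$ converge to a positive constant times $\det S(x)$, uniformly on a complex neighborhood of $x_*$. They are analytic there for large $L$. By Cauchy's estimates, $(\log\Phi_L)''\to\ell''$ uniformly near $x_*$.

Given a large $k$, take $L=(k-1)/x_*$ and let $p$ correspond to $K_L$. The right side of \eqref{eq:second} is minus the second difference of $\log\Phi_L$ at $x_*$ with step $1/L$. Hence
\[
L^2\sum_{i=1}^m\psi(\vartheta_{k,i})\longrightarrow-\ell''(x_*)\qquad(k\to\infty).
\]
In particular the angles tend to zero, so
\[
\sum_i\psi(\vartheta_{k,i})=(1+o(1))\sum_i\vartheta_{k,i}^2\le(1+o(1))\,\Theta_k^2 .
\]
Since $k/L\to x_*$, these examples satisfy $\liminf k\,\Theta_k\ge x_*\sqrt{-\ell''(x_*)}$. Together with \eqref{eq:xstar}, this completes the proof of Theorem~\ref{thm:sharp}. \hfill$\Box$

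\end{document}
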